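# A Short Proof of Local Optimality for the Tensor Nuclear over Frobenius Norm Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit low-rank tensor recovery by minimizing the ratio of the tensor nuclear norm to the Frobenius norm (TNF). Zheng, Lou, Tian, and Wang proved that a feasible $n_1\times n_2\times n_3$ tensor of tubal rank $r$ is a local minimizer under a null space property (NSP) of order $r$ with constant $s<\sqrt r/(\sqrt r+n\sqrt{n_3})$, where $n=\min\{n_1,n_2\}$. We prove this theorem by a single averaging inequality, which shows that only injective measurement operators satisfy its hypothesis. As a separate result, we show that the conclusion persists whenever $0<s<1$ and $s(\sqrt{rn_3}-1)<2$. This range admits noninjective operators when $n$ is large enough, and the number $2$ cannot be increased in a condition independent of $n$.

**Key words.** tensor singular value decomposition, tensor tubal rank, null space property, local minimizer

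**MSC codes.** 15A69, 15A60, 90C26

## 1. Introduction.

Multidimensional data are often observed only through incomplete linear measurements, and a low-rank assumption is a common way to make their recovery possible. The tensor singular value decomposition (t-SVD) of Kilmer and Martin [3] leads to one notion of rank, the tubal rank, and to a convex surrogate, the tensor nuclear norm [4]. Zheng et al. [12] divided this norm by the Frobenius norm to obtain a scale-invariant surrogate, called TNF. Their main recovery result [12, Theorem 3.5] states that a feasible tensor of low tubal rank is a local minimizer of TNF if the measurement operator has a null space property (NSP) with a sufficiently small constant.

Results of this kind originate in sparse recovery, where the NSP governs $\ell_1$ minimization [1]. For the $\ell_1/\ell_2$ model and $k$-sparse vectors, Rahimi et al. [8] obtained local optimality with the NSP constant $1/(k+1)$. Xu et al. [10] reached constants of order $1/\sqrt k$, and a criterion of Yu and Huang [11] yields $2/(\sqrt k+3)$. For the matrix nuclear norm, null space conditions were developed in [6, 7, 9]. Recently, Fan et al. [2] used the NSP of [12] to analyze a tensor ratio with a Ky Fan norm in the denominator.

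To our knowledge, the only published proof of the TNF theorem is the original one [12, Appendix A]. It bounds the nuclear norm by a singular value perturbation inequality, differentiates a rational minorant of the squared objective along each null direction, and controls the sign of the derivative uniformly in the direction. We show that none of these steps is needed. The $r$ largest of $n$ singular values account for at least the fraction $r/n$ of their sum, whereas the hypothesis requires a smaller fraction. The null space is therefore trivial, and the theorem follows. The averaging bound itself appears as an intermediate step in [12, (A.5)], but this consequence is not drawn there.

Our contributions are twofold.

- We prove [12, Theorem 3.5] in a few lines, directly from the definitions. The threshold is the one used in the original proof; see Remark 3.4 on how it is to be read.
- Since that hypothesis excludes all underdetermined systems, we also prove strict local optimality for NSP constants $s\in(0,1)$ with $s(\sqrt{rn_3}-1)<2$. We show that the number $2$ is optimal when $n$ is unrestricted.

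Section 2 fixes the notation, and section 3 contains the entire short proof. Section 4 states the sharper condition, whose proofs are in Appendix A and are not used for the short proof. Section 5 concludes the paper.

## 2. Notations and preliminaries.

Calligraphic letters denote tensors in $\mathbb R^{n_1\times n_2\times n_3}$, with $\mathcal O$ the zero tensor, and boldface capitals denote matrices. We set $n:=\min\{n_1,n_2\}$ and fix an integer $1\le r\le n$. The null space of a linear operator $\mathcal F$ is $\mathcal N(\mathcal F)$.

Let $\bar{\mathbf A}^{(1)},\dots,\bar{\mathbf A}^{(n_3)}$ be the frontal slices of $\mathcal A$ after the discrete Fourier transform along the third dimension. The singular values of $\bar{\mathbf A}^{(i)}$ are denoted by $\sigma_{i1}(\mathcal A)\ge\dots\ge\sigma_{in}(\mathcal A)\ge0$. The entrywise inner product and the Frobenius norm satisfy Parseval's identities

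$$
\langle\mathcal A,\mathcal B\rangle=\frac1{n_3}\sum_{i=1}^{n_3}\operatorname{Re}\operatorname{Tr}\big((\bar{\mathbf A}^{(i)})^*\bar{\mathbf B}^{(i)}\big),\qquad 
\|\mathcal A\|_F^2=\frac1{n_3}\sum_{i,j}\sigma_{ij}(\mathcal A)^2. \tag{2.1}
$$

**Definition 2.1** (tubal rank and tensor norms [4]). The tubal rank of $\mathcal A$ is $\max_i\operatorname{rank}\bar{\mathbf A}^{(i)}$. Its nuclear and spectral norms are

$$
\|\mathcal A\|_*:=\frac1{n_3}\sum_{i,j}\sigma_{ij}(\mathcal A),\qquad \|\mathcal A\|:=\max_{i,j}\sigma_{ij}(\mathcal A).
$$

As in [12, (3.7)], $\mathcal A_r$ retains the first $r$ singular tubes in the t-SVD of $\mathcal A$, and $\mathcal A_{r^c}$ retains the others. We only need their nuclear norms,

$$
\|\mathcal A_r\|_*=\frac1{n_3}\sum_{i=1}^{n_3}\sum_{j=1}^{r}\sigma_{ij}(\mathcal A),\qquad 
\|\mathcal A_{r^c}\|_*=\|\mathcal A\|_*-\|\mathcal A_r\|_*. \tag{2.2}
$$

## 3. Local optimality of the TNF model.

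Given a linear operator $\mathcal F$ and a measurement $\mathcal T\ne\mathcal O$, the TNF model is

$$
\min_{\mathcal X}\ \|\mathcal X\|_{\rm TNF}:=\frac{\|\mathcal X\|_*}{\|\mathcal X\|_F}\quad\text{s.t.}\quad \mathcal F(\mathcal X)=\mathcal T. \tag{3.1}
$$

**Definition 3.1** (NSP [12, Definition 3.4]). The operator $\mathcal F$ satisfies the NSP of order $r$ with constant $s\in(0,1)$ if

$$
\|\mathcal W_r\|_*\le s\|\mathcal W_{r^c}\|_*\qquad\text{for all }\mathcal W\in\mathcal N(\mathcal F)\setminus\{\mathcal O\}. \tag{3.2}
$$

**Theorem 3.2** ([12, Theorem 3.5]). *Suppose that $\mathcal F$ satisfies the NSP of order $r$ with a constant*

$$
0<s<\frac{\sqrt r}{\sqrt r+n\sqrt{n_3}}. \tag{3.3}
$$

*Then every $\mathcal X$ of tubal rank $r$ with $\mathcal F(\mathcal X)=\mathcal T$ is a local minimizer of (3.1). That is, there is $t^*>0$ such that $\|\mathcal X\|_{\rm TNF}\le\|\mathcal X+\mathcal W\|_{\rm TNF}$ for all $\mathcal W\in\mathcal N(\mathcal F)\setminus\{\mathcal O\}$ with $\|\mathcal W\|_F\le t^*$.*

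*Proof.* Suppose that $\mathcal W\in\mathcal N(\mathcal F)$ is nonzero. In each Fourier slice, the mean of the $r$ largest singular values is at least the mean of all $n$. Summing over the slices and applying (3.2), we get

$$
\frac rn\|\mathcal W\|_*\le\|\mathcal W_r\|_*\le s\|\mathcal W_{r^c}\|_*\le s\|\mathcal W\|_* .
$$

Hence $s\ge r/n$. However, (3.3) gives $s<\sqrt r/n\le r/n$, a contradiction. Thus $\mathcal N(\mathcal F)=\{\mathcal O\}$, so $\mathcal X$ is the only feasible point and the conclusion holds for every $t^*>0$. ∎

The proof shows that $\mathcal X$ is in fact the unique global minimizer, whatever its rank, because the measurements alone determine it. The same averaging identifies exactly which constants allow an underdetermined system.

**Remark 3.3.** For $r<n$, a noninjective operator satisfying (3.2) exists if and only if $s\ge r/(n-r)$. Indeed, every tensor obeys $\|\mathcal W_r\|_*/r\ge\|\mathcal W_{r^c}\|_*/(n-r)$, which gives necessity. Equality holds if the first frontal slice of $\mathcal W$ is the rectangular identity matrix and the other slices vanish. For sufficiency, take an operator whose null space is spanned by this tensor.

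**Remark 3.4.** The threshold (3.3) is the one in [12, Lemma A.3 and (A.6)], from which the original theorem is derived. In the copy of [12] available to us, the statement of Theorem 3.5 shows the radical extending over $r+n$, as in $\sqrt r/(\sqrt{r+n}\sqrt{n_3})$. We regard this as a typographical artifact, since the statement with that threshold is false; see Remark A.3.

## 4. A sharp NSP condition.

It is natural to ask whether the conclusion of Theorem 3.2 survives when the null space is nontrivial. For $\mathcal X\neq\mathcal O$, define

$$
\lambda:=\frac{\|\mathcal X\|_*}{\|\mathcal X\|_F^2},\qquad \nu:=\max\{2,\lambda\|\mathcal X\|\}. \tag{4.1}
$$

**Theorem 4.1.** *Let $\mathcal F$ satisfy the NSP of order $r$ with constant $s\in(0,1)$, and let $\mathcal X$ be a feasible tensor for (3.1) of tubal rank at most $r$. If*

$$
\delta:=\frac{1-s(\nu-1)}{1+s}>0,
$$

*then $\|\mathcal X\|_{\rm TNF}<\|\mathcal X+\mathcal W\|_{\rm TNF}$ for all $\mathcal W\in\mathcal N(\mathcal F)\setminus\{\mathcal O\}$ with $\|\mathcal W\|<2\delta/\lambda$. Moreover, $\delta>0$ for every such $\mathcal X$ provided that*

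$$
s\,(\sqrt{rn_3}-1)<2. \tag{4.2}
$$

Condition (3.3) implies $s\sqrt{rn_3}<r/n\le1$, and (2.1) gives $\|\mathcal W\|\le\sqrt{n_3}\|\mathcal W\|_F$. Hence Theorem 4.1 also implies Theorem 3.2, without any appeal to injectivity. By Remark 3.3, noninjective operators satisfy the NSP with some $s\in(0,1)$ obeying (4.2) exactly when $n>r\max\{2,(1+\sqrt{rn_3})/2\}$.

**Proposition 4.2** (sharpness). *Fix $r$, $n_3$, and $s\in(0,1)$ with $s(\sqrt{rn_3}-1)>2$. For every sufficiently large $n$, there is a problem (3.1) on $\mathbb R^{n\times n\times n_3}$ in which $\mathcal F$ satisfies the NSP of order $r$ with constant $s$, while some feasible tensor of tubal rank $r$ is not a local minimizer.*

The quantity $\lambda\|\mathcal X\|$ is the tensor counterpart of the coefficient $\kappa$ in [10, 11], and its extremal value is taken from [10]. For vectors, [11, Theorem 3.2] gives the threshold $1/(1+\kappa)$, whereas Theorem 4.1 gives $1/\max\{1,\kappa-1\}$ for tensors. The gain comes from a cancellation between the first-order changes of the numerator and the denominator. This cancellation was noted for vectors in [10, Remark 3.5].

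## 5. Conclusions.

We derived the local optimality theorem for TNF from one averaging inequality, which shows that its hypothesis forces the measurement operator to be injective. We then proved strict local optimality for $s\in(0,1)$ with $s(\sqrt{rn_3}-1)<2$, where the number $2$ is optimal if $n$ is unrestricted. Neither theorem covers tensor completion with a missing entry. In that case the null space contains a tensor with one nonzero entry, which has tubal rank one and violates (3.2). Guarantees for completion therefore need assumptions of another kind.

## Appendix A. Proofs of Theorem 4.1 and Proposition 4.2.

For a matrix $\mathbf W$, we write $\sigma_j(\mathbf W)$ for its $j$th largest singular value, $\|\mathbf W\|_2:=\sigma_1(\mathbf W)$, and $\|\mathbf W_r\|_*:=\sum_{j\le r}\sigma_j(\mathbf W)$. We use the following classical inequality, which was applied to null space conditions in [6, 7].

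**Lemma A.1** (Mirsky [5]). *For all $\mathbf M,\mathbf W\in\mathbb C^{n_1\times n_2}$,*

$$
\|\mathbf M-\mathbf W\|_*\ge\sum_{j=1}^n|\sigma_j(\mathbf M)-\sigma_j(\mathbf W)|.
$$

The next lemma is a weighted form of the block estimates used for nuclear norm minimization in [6, 9].

**Lemma A.2.** *Let $\mathbf X,\mathbf W\in\mathbb C^{n_1\times n_2}$ with $\operatorname{rank}\mathbf X\le r$. If $\lambda\ge0$ and $\nu\ge\max\{2,\lambda\|\mathbf X\|_2\}$, then*

$$
\|\mathbf X+\mathbf W\|_*-\|\mathbf X\|_*-\lambda\operatorname{Re}\operatorname{Tr}(\mathbf X^*\mathbf W)\ge\|\mathbf W\|_*-\nu\|\mathbf W_r\|_*. \tag{A.1}
$$

*Proof.* By unitary invariance, we may assume that

$$
\mathbf X=\begin{bmatrix}\boldsymbol\Sigma&0\\0&0\end{bmatrix},\qquad 
\mathbf W=\begin{bmatrix}\mathbf A&\mathbf B\\\mathbf C&\mathbf D\end{bmatrix},
$$

where $\boldsymbol\Sigma$ and $\mathbf A$ are $r\times r$ and $\boldsymbol\Sigma$ is diagonal and nonnegative. Some blocks are empty if $r=n$. Negating both off-diagonal blocks of a matrix preserves its nuclear norm, so by convexity deleting them cannot increase it. Therefore

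$$
\|\mathbf X+\mathbf W\|_*\ge\|\boldsymbol\Sigma+\mathbf A\|_*+\|\mathbf D\|_*\ge\|\mathbf X\|_*+\operatorname{Re}\operatorname{Tr}\mathbf A+\|\mathbf D\|_*.
$$

The diagonal entries of $\mathbf I-\lambda\boldsymbol\Sigma$ lie in $[1-\nu,1]$, so $\|\mathbf I-\lambda\boldsymbol\Sigma\|_2\le\nu-1$. Hence the left side of (A.1) is at least

$$
\|\mathbf D\|_*+\operatorname{Re}\operatorname{Tr}\big((\mathbf I-\lambda\boldsymbol\Sigma)\mathbf A\big)\ge\|\mathbf D\|_*-(\nu-1)\|\mathbf A\|_*.
$$

Since $\mathbf A$ is an $r\times r$ submatrix of $\mathbf W$, we have $\|\mathbf A\|_*\le\|\mathbf W_r\|_*$. As $\nu\ge2$, it remains to show that

$$
\|\mathbf D\|_*-\|\mathbf A\|_*\ge\|\mathbf W\|_*-2\|\mathbf W_r\|_*. \tag{A.2}
$$

Write $\mathbf A=\mathbf Q\mathbf H$ with $\mathbf Q$ unitary and $\mathbf H$ positive semidefinite. For $t>0$, set

$$
\mathbf A_t:=\mathbf Q(\mathbf H+t\mathbf I),\qquad 
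\mathbf M_t:=\begin{bmatrix}\mathbf A_t&\mathbf B\\\mathbf C&\mathbf C\mathbf A_t^{-1}\mathbf B\end{bmatrix}.
$$

Then $\mathbf M_t$ has rank $r$, and $\|\mathbf M_t\|_*\ge\|\mathbf A_t\|_*=\|\mathbf A\|_*+rt$. The difference $\mathbf M_t-\mathbf W$ is block diagonal with blocks $t\mathbf Q$ and $\mathbf C\mathbf A_t^{-1}\mathbf B-\mathbf D$. Lemma A.1 yields

$$
\begin{aligned}
rt+\|\mathbf C\mathbf A_t^{-1}\mathbf B-\mathbf D\|_*
&\ge\sum_{j\le r}\big(\sigma_j(\mathbf M_t)-\sigma_j(\mathbf W)\big)+\sum_{j>r}\sigma_j(\mathbf W)\\
&\ge rt+\|\mathbf A\|_*+\|\mathbf W\|_*-2\|\mathbf W_r\|_*.
\end{aligned}
$$

Cancel $rt$ and let $t\to\infty$. Since $\|\mathbf A_t^{-1}\|_2\le1/t$, we obtain (A.2). ∎

### A.1. Proof of Theorem 4.1.

*Proof.* Let $\mathcal W\in\mathcal N(\mathcal F)\setminus\{\mathcal O\}$. Note that $\mathcal X+\mathcal W\ne\mathcal O$ because $\mathcal T\neq\mathcal O$. By (3.2), $\|\mathcal W_r\|_*\le\frac s{1+s}\|\mathcal W\|_*$. Applying Lemma A.2 to each Fourier slice, with $\lambda$ and $\nu$ from (4.1), and averaging gives

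$$
\|\mathcal X+\mathcal W\|_*\ge\|\mathcal X\|_*+\lambda\langle\mathcal X,\mathcal W\rangle+\delta\|\mathcal W\|_*. \tag{A.3}
$$

On the other hand, the inequality $ab\le(a^2+b^2)/2$ gives

$$
\|\mathcal X\|_{\rm TNF}\|\mathcal X+\mathcal W\|_F=\lambda\|\mathcal X\|_F\|\mathcal X+\mathcal W\|_F\le\|\mathcal X\|_*+\lambda\langle\mathcal X,\mathcal W\rangle+\frac\lambda2\|\mathcal W\|_F^2. \tag{A.4}
$$

Subtracting (A.4) from (A.3) and using $\|\mathcal W\|_F^2\le\|\mathcal W\|\,\|\mathcal W\|_*$, we get

$$
\|\mathcal X+\mathcal W\|_*-\|\mathcal X\|_{\rm TNF}\|\mathcal X+\mathcal W\|_F\ge\Big(\delta-\frac\lambda2\|\mathcal W\|\Big)\|\mathcal W\|_*.
$$

The right side is positive when $\|\mathcal W\|<2\delta/\lambda$, which proves the first claim.

For the second claim, put $m:=rn_3$ and $q:=\sqrt m$. List the numbers $\sigma_{ij}(\mathcal X)$ with $j\le r$ as $x_1\ge\dots\ge x_m$. Sum the inequalities $2x_1x_k\le x_1^2/(q+1)+(q+1)x_k^2$ over $2\le k\le m$, and add $2x_1^2$ to both sides. Since $(m-1)/(q+1)=q-1$, the result is

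$$
\lambda\|\mathcal X\|=\frac{x_1\sum_kx_k}{\sum_kx_k^2}\le\frac{q+1}2 .
$$

Thus $\nu-1\le\max\{1,(q-1)/2\}$, and $s<1$ together with (4.2) implies $\delta>0$. ∎

### A.2. Proof of Proposition 4.2.

*Proof.* Put $q:=\sqrt{rn_3}$ and $a:=2n/(q-1)$, where $n>r$ is large enough that $a\ge1$. Define $\mathcal X$ and $\mathcal W$ by their $n\times n$ Fourier slices:

$$
\begin{aligned}
\bar{\mathbf X}^{(1)}&=\operatorname{diag}(q+1,\mathbf I_{r-1},0),& \bar{\mathbf W}^{(1)}&=\operatorname{diag}(a,\mathbf I_{n-1}),\\
\bar{\mathbf X}^{(i)}&=\operatorname{diag}(\mathbf I_r,0),& \bar{\mathbf W}^{(i)}&=0\qquad(2\le i\le n_3).
\end{aligned}
$$

Both tensors are real, since their Fourier slices are real and coincide for $i\ge2$. Their tubal ranks are $r$ and $n$, respectively. Let $\mathcal F$ be the orthogonal projection with null space $\operatorname{span}\{\mathcal W\}$, and let $\mathcal T:=\mathcal F(\mathcal X)$, which is nonzero. Then (3.2) holds as soon as

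$$
s\ge\frac{a+r-1}{n-r}. \tag{A.5}
$$

The right side tends to $2/(q-1)<s$ as $n\to\infty$, so (A.5) holds for all large $n$.

We have $n_3\|\mathcal X\|_*=q^2+q$ and $n_3\|\mathcal X\|_F^2=2(q^2+q)$, so $\lambda=1/2$. For $t\ge0$, we also have $\|\mathcal X+t\mathcal W\|_*=\|\mathcal X\|_*+t\|\mathcal W\|_*$. Hence the right derivative of $\|\mathcal X+t\mathcal W\|_{\rm TNF}$ at $t=0$ is

$$
\frac{\|\mathcal W\|_*-\lambda\langle\mathcal X,\mathcal W\rangle}{\|\mathcal X\|_F}
=\frac{a+n-1-\frac12\big((q+1)a+r-1\big)}{n_3\|\mathcal X\|_F}
=-\frac{r+1}{2n_3\|\mathcal X\|_F}<0 .
$$

Therefore $\mathcal X$ is not a local minimizer. ∎

**Remark A.3.** Take $n_3=1$, $r=400$, and $n=1900$ in this construction. Then $a=200$, and the right side of (A.5) is $599/1500$. The NSP thus holds with $s=0.4<\sqrt{400/2300}$, although $\mathcal X$ is not a local minimizer. So (3.3) cannot be replaced by $s<\sqrt r/(\sqrt{r+n}\sqrt{n_3})$ in general. That replacement is valid when $r^2\le4(r+n)$, since it then implies (4.2).
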